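\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\bm\beta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The resolution of network-wide metrics: sharp limits on grouping predictors with one, two and three dissimilarity weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictors of a regression can be grouped by their degrees in a network whose edge weights are functions of the regression coefficients. Existing theory concerns the estimation of such groups, and leaves open whether they separate predictors with different effects. This paper determines how much separation is possible when the weights are continuously differentiable dissimilarities: symmetric, nonnegative, and zero exactly when two coefficients agree. For every such weight there are $q$ distinct coefficients that produce at most $\lfloor q/2\rfloor+1$ distinct degrees, for all even $q$ and all large odd $q$. The weight $(x-y)(e^x-e^y)$ attains this bound for every $q\ge3$. Every single weight also fails on typical draws from a suitable density. Any two such weights, used jointly, still confuse some pair of coefficients once $q$ is large, and an explicit choice never confuses more than one pair. Three explicit weights separate all unequal coefficients for every $q$, unless the coefficient vector takes just two values equally often, in which case no weights can. If differentiability is dropped, the number of weights needed is exactly two, and exactly $d+1$ with $d$ responses.
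\end{abstract}

\noindent\textsc{Keywords}: Degree centrality, Implicit network, Identifiability, Supervised clustering.

\section{Introduction}

When many predictors affect a response, it is useful to collect those with similar effects into groups. \citet{PVM24} do this through an \emph{implicit network}. Its vertices are the $q$ active predictors, and the edge between predictors $i$ and $j$ carries a weight $f(\beta_i,\beta_j)$. Each vertex is summarized by a network-wide metric (NWM), either its degree or its clustering coefficient, and vertices with close summaries form a cluster. Their Theorem 8 states that a sequential testing procedure recovers these population clusters with probability tending to one. It is stated for twice continuously differentiable weights with $f(x,y)=0$ exactly when $x=y$.

A guarantee of this type compares the output with the clusters defined by the metric. It does not compare those clusters with the coefficients, and the two can disagree. With $f(x,y)=(x-y)^2$ and coefficients $-1,1,3$, the first and last predictors have the same degree. They share a population cluster at every threshold, so a consistent procedure must eventually merge them. One may hope that a better weight removes the difficulty, or failing that, a few weights used together. This raises the question studied here: how many groups can the best choice of weights be guaranteed to distinguish?

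We call the smallest number of distinct degrees that $q$ distinct coefficients can produce the \emph{resolution} of the weights. When several weights are used, each predictor has a vector of degrees. For continuously differentiable dissimilarity weights, the best resolution that can be maintained for all large $q$ turns out to be as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Number of weights & 1 & 2 & 3 or more\\ \hline
Best resolution & $\lfloor q/2\rfloor+1$ & $q-1$ & $q$\\ \hline
\end{tabular}
\end{center}

Ties between centralities have been studied on unweighted graphs by \citet{RP13} and \citet{BFP25}. The latter construct a single distance-based centrality with no ties on graphs whose vertices have distinct distance counts. Their argument uses unique prime factorization, and has no counterpart for continuously varying coefficients. Recovery of the top-ranked vertices of a noisy network under a gap between degrees is studied by \citet{SK26}; our question is whether a gap exists at all. In machine learning, \citet{W19} and \citet{A23} ask how many sums are needed to determine a multiset of $q$ numbers, and the answer grows linearly in $q$. Telling the members of a multiset apart is a different task, and we find that the number of sums it needs does not grow with $q$. We know of no earlier bound on the resolution of an implicit network.

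The paper makes three contributions. First, we prove that no single smooth dissimilarity resolves more than about half of the groups, and we find a weight that meets the bound exactly. We also show that the loss is not confined to a null set of coefficients. Second, we prove that every pair of smooth dissimilarities fails for large $q$, and we construct three that succeed whenever the coefficients take at least three values. For bounded coefficients the separation has constants that do not depend on $q$, and it leads to a consistent grouping procedure. Third, we identify differentiability as the reason a third weight is needed: two locally Lipschitz weights suffice, and with $d$ responses the exact number is $d+1$.

These are limits on what degrees and clustering coefficients can express, not on what the data reveal about $\bb$. They also depend on the weight vanishing on the diagonal, which is Assumption (A1) of \citet{PVM24}. The two example weights in that paper do not satisfy (A1), and Proposition~\ref{prop:mono} covers them. It shows that a single continuous symmetric weight avoids ties only when its degrees reproduce the order of the coefficients.

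Section~\ref{sec:def} sets up the network and defines resolution. Section~\ref{sec:one} treats one weight and Section~\ref{sec:several} treats several. Section~\ref{sec:detect} turns to detecting the clusters from data, Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:end} concludes. The assumptions are collected in Appendix~\ref{app:A} and the proofs in Appendix~\ref{app:B}.

\section{Implicit networks and their resolution}\label{sec:def}

Consider a linear regression with $q\ge3$ active predictors, labeled $1,\dots,q$, and coefficient vector $\bb=(\beta_1,\dots,\beta_q)$. Throughout, $J$ is a nonempty open interval. Our negative results hold in every $J$, so the coefficients they produce can be taken to be nonzero.

\begin{defn}
A {\bf dissimilarity weight} is a continuous symmetric function $f:\R^2\to[0,\infty)$ such that $f(x,y)=0$ if and only if $x=y$. This is condition (W1) of Appendix~\ref{app:A}. Condition (W2) adds that $f$ is continuously differentiable.
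\end{defn}

\begin{defn}
For a family $F=(f_1,\dots,f_r)$ of dissimilarity weights, the {\bf degree vector} of predictor $i$ is
\[
D_i=U(\beta_i)\in\R^r,\qquad\text{where}\quad U(x)=\sum_{k=1}^qF(x,\beta_k).
\]
Predictors $i$ and $j$ are {\bf tied} if $\beta_i\ne\beta_j$ and $D_i=D_j$.
\end{defn}

\begin{defn}
The {\bf resolution} $R_F(q;J)$ is the minimum, over $\bb\in J^q$ with distinct entries, of the number of distinct vectors among $D_1,\dots,D_q$.
\end{defn}

If $\beta_i=a$ and $\beta_j=b$, then
\begin{equation}\label{eq:Delta}
D_i-D_j=\sum_{k=1}^q\Delta(\beta_k),\qquad\text{where}\quad\Delta(x)=F(a,x)-F(b,x).
\end{equation}
Note that $\Delta(b)=-\Delta(a)=F(a,b)$. Hence, if $\bb$ takes exactly two values, they are tied if and only if they occur equally often. We call such a vector {\bf balanced two-valued}. This tie is present for every family of weights.

\medskip\noindent{\bf Interpretation of resolution:} For one weight, the population clusters of \citet{PVM24} are formed by taking the largest remaining degree together with all remaining degrees within $\tau$ of it. They are therefore of the form $\{i:D_i\in E_k\}$ for disjoint intervals $E_k$, and tied predictors are never separated, whatever $\tau$ is. The clustering coefficient satisfies
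\[
C_i=\frac{\sum_kD_k-2D_i}{(q-1)(q-2)},
\]
so it has the same ties and produces clusters of the same form. Repeating every coefficient $m$ times multiplies all degrees by $m$. Our examples thus also apply to designs with equally sized groups of equal coefficients.

The results carry over to partial correlation weights. With independent standardized predictors and error variance $\sigma^2$, the partial correlation of the response with predictor $i$ is $\beta_i/(\beta_i^2+\sigma^2)^{1/2}$. Every vector of nonzero partial correlations in $(-1,1)$ therefore occurs, and our negative results use the weights only on $J\times J$.

\section{Grouping with one weight}\label{sec:one}

\subsection{The best possible resolution}

Our first result gives the resolution of the best single weight. It refers to a local monotonicity condition (W3). This condition holds for every real-analytic dissimilarity, and for every twice continuously differentiable one with $\partial_1^2f(x,x)\ne0$ at some $x\in J$.

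\begin{theorem}\label{thm:one}
{\bf[1]} Let $f$ satisfy (W1) and (W2). There is $q_0=q_0(f,J)$ such that
\[
R_f(q;J)\le\lfloor q/2\rfloor+1
\]
for all even $q\ge4$ and all odd $q\ge q_0$. Under (W3) the bound holds for all $q\ge3$. The bound is produced by $\lceil q/2\rceil-1$ disjoint tied pairs. In each pair one coefficient is arbitrarily close to $a$ and the other to $b$, where $a<b$ depend only on $f$ and $J$.

\noindent{\bf[2]} The weight $f_*(x,y)=(x-y)(e^x-e^y)$ satisfies $R_{f_*}(q;J)=\lfloor q/2\rfloor+1$ for every $q\ge3$ and every $J$.
\end{theorem}

A weight depending only on $|x-y|$ has resolution at most $\lceil q/2\rceil$, as a symmetric configuration shows. For even $q$ such a weight is therefore never optimal. The choice of $f_*$ was suggested by the classical fact that an arc of strictly monotone curvature has no four points on a circle; see \citet{GTT13} for the surrounding Tait--Kneser theory. Here the arc is $(x,e^x)$ and the circles are replaced by hyperbolas. The proof does not use this fact.

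\subsection{Random coefficients}

Exact ties are special events, so one might expect the loss to vanish for typical coefficients. The next result shows that it does not.

\begin{theorem}\label{thm:typical}
Let $f$ satisfy (W1) and (W2). There are $a<b$ in $J$ with the following property. For each $\delta\in(0,1)$ there are disjoint intervals $I_a,I_b\subset J$, centered at $a$ and $b$ and as short as desired, such that the following holds. Let $\beta_1,\dots,\beta_q$ be independent draws from the equal mixture of the uniform laws on $I_a$ and $I_b$, and let $K=K_q=o(q)$. Then, with probability tending to one as $q\to\infty$,
\[
\sum_{k=1}^K\Big|\#\{i:\beta_i\in I_a,\ D_i\in E_k\}-\#\{i:\beta_i\in I_b,\ D_i\in E_k\}\Big|\le\delta q
\]
simultaneously for all disjoint intervals $E_1,\dots,E_K\subset\R$.
\end{theorem}

Here the coefficients form two well-separated groups. Yet, apart from a total imbalance of $\delta q$ predictors, each of the first $K$ population clusters is an even mixture of the two. This holds for every threshold $\tau$, even one chosen with knowledge of $\bb$.

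\subsection{Weights that are not dissimilarities}

If $f$ need not vanish on the diagonal, the degree is $D_i=\sum_{k\ne i}f(\beta_i,\beta_k)$. Ties can then be avoided, but in only one way.

\begin{prop}\label{prop:mono}
Let $f$ be continuous and symmetric on $J\times J$. Suppose that no vector of three distinct coefficients in $J$ has a tie. Then $f$ is either strictly increasing in each argument or strictly decreasing in each argument. Consequently, for every $q\ge3$ and $\bb\in J^q$, the degrees are ordered exactly as the coefficients are, or exactly in reverse.
\end{prop}

The example weights of \citet{PVM24}, $\sqrt{2(1-x^2)}+\sqrt{2(1-y^2)}$ and $\sqrt{x^2+y^2}$ on $(0,1)^2$, are of this monotone kind.

\section{Grouping with several weights}\label{sec:several}

Our constructions use the real-analytic dissimilarities
\[
g_k(x,y)=(e^x-e^y)^2(e^x+e^y)^k,\qquad k=0,1,3.
\]

\subsection{Two weights}

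\begin{theorem}\label{thm:two}
{\bf[1]} Let $F$ consist of two weights satisfying (W1) and (W2). There are $a<b$ in $J$ and $q_0=q_0(F,J)$ such that, for every $q\ge q_0$, some $\bb\in J^q$ with distinct entries has $\beta_1=a$, $\beta_2=b$ and $D_1=D_2$. In particular $R_F(q;J)\le q-1$. The same conclusion holds for three such weights if the vectors $F$, $\partial_1F$ and $\partial_2F$ are linearly independent at some point of $J\times J$.

\noindent{\bf[2]} For $F=(g_0,g_1)$ and any $\bb\in\R^q$, at most one pair of coefficient values is tied. In particular $R_F(q;J)\ge q-1$ for every $q$.
\end{theorem}

The last sentence of [1] shows that a successful triple must satisfy $\det(F,\partial_1F,\partial_2F)\equiv0$. Such triples exist, as we show next.

\subsection{Three weights}

Let $G=(g_0,g_1,g_3)$, and define
\[
\kappa(\bb)=\inf_{u,v\in\R}\ \frac1q\sum_{k=1}^q(\beta_k-u)^2(\beta_k-v)^2 .
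\]
This quantity is positive exactly when $\bb$ takes at least three values.

\begin{theorem}\label{thm:three}
{\bf[1]} For the family $G$, a vector $\bb\in\R^q$ has no tie unless it is balanced two-valued. Moreover, if $\bb\in[-M,M]^q$, then for all $i,j$,
\begin{equation}\label{eq:bilip}
c_M\,\kappa(\bb)\,|\beta_i-\beta_j|\ \le\ \frac1q\|D_i-D_j\|_\infty\ \le\ L_M\,|\beta_i-\beta_j| .
\end{equation}
Here $c_M=e^{-8M}/29$, and $L_M$ is the largest absolute value of a first partial derivative of $g_0$, $g_1$ or $g_3$ on $[-M-1,M+1]^2$.

\noindent{\bf[2]} Take any finite family of twice continuously differentiable dissimilarity weights and any $a<b$. As $\eps\to0$, the vectors $\bb=(a,b,a-\eps,a+\eps,b-\eps,b+\eps)$ satisfy $\kappa(\bb)\to0$ and $\|D_1-D_2\|_\infty=O(\kappa(\bb))$. Hence no such family allows $\kappa$ in \eqref{eq:bilip} to be replaced by $\kappa^\theta$ with $\theta<1$.
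\end{theorem}

The proof of [1] finds, for each pair $a\ne b$, a linear combination of the three weights for which every term of \eqref{eq:Delta} has the same sign. Certificates of this kind, given by a nonnegative polynomial with prescribed double zeros, are classical in moment theory \citep{KS66}. The point here is that three fixed dissimilarities supply a certificate for every pair.

\subsection{Nondifferentiable weights and several responses}

With $d$ responses, each predictor has a coefficient vector $\beta_i\in\R^d$. Dissimilarity weights on $\R^d\times\R^d$, degree vectors and ties are defined as before. Write $e^x$ for the coordinatewise exponential and $w(u)=\|u\|/(1+\|u\|)$, with the Euclidean norm. Put
\[
h_0(x,y)=w(e^x-e^y),\qquad h_l(x,y)=(e^{x_l}+e^{y_l})\,h_0(x,y),\quad l=1,\dots,d .
\]
These dissimilarities are locally Lipschitz, and smooth away from the diagonal.

\begin{theorem}\label{thm:lip}
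Let $d\ge1$ and $q\ge3$.

\noindent{\bf[1]} For any family of at most $d$ continuous dissimilarity weights and any open ball in $\R^d$, there are $\beta_1,\dots,\beta_q$ in the ball that take exactly three values, two of which are tied.

\noindent{\bf[2]} For the family $(h_0,\dots,h_d)$, no $\bb\in(\R^d)^q$ has a tie unless it is balanced two-valued.
\end{theorem}

For $d=1$, Theorems~\ref{thm:two}--\ref{thm:lip} show that differentiability on the diagonal costs exactly one additional weight.

\section{Detection of the clusters}\label{sec:detect}

Let $\hat D_i$ be the degree vector computed from estimated coefficients on an estimated active set. The following rule extends the thresholding definition of clusters to several weights.

\medskip\noindent{\bf Algorithm 1} (Sequential grouping with several weights).

\noindent{\bf Step 1}: Fix $\tau\ge0$, and mark all selected predictors as unassigned.

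\noindent{\bf Step 2}: Take any unassigned $i$. Form a cluster from all unassigned $j$ with $\|\hat D_i-\hat D_j\|_\infty\le\tau$.

\noindent{\bf Step 3}: Repeat Step 2 until every predictor is assigned.

\medskip
By the \emph{coefficient partition} we mean the partition in which $i$ and $j$ are together exactly when $\beta_i=\beta_j$. Condition (E) below asks for consistent selection and $\sqrt n$-consistent estimation, where $n$ is the sample size.

\begin{theorem}\label{thm:detect}
{\bf[1]} Let $\bb\in[-M,M]^q$ take at least three values. Suppose that the active set is correctly selected, that $\max_k|\hat\beta_k-\beta_k|\le\eta\le1$, and that unequal coefficients differ by more than $8L_M\eta/(c_M\kappa(\bb))$. Then Algorithm 1 with the family $G$ and $\tau=4L_Mq\eta$ returns the coefficient partition.

\noindent{\bf[2]} Fix $\bb$, assume (E), and let $\tau=\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. For any finite family satisfying (W1) and (W2), Algorithm 1 returns the partition by equal degree vectors with probability tending to one. For the family $G$ this is the coefficient partition unless $\bb$ is balanced two-valued. For any family of one or two such weights, there is a $\bb$ with $q\ge3$ distinct nonzero entries for which it is not.
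\end{theorem}

\section{A numerical example}\label{sec:num}

Take $q=6$ and $e^{\bb}=(2,4,8,10,14,16)$. The exact degrees are as follows.
\begin{center}
\begin{tabular}{|c|rrrrrr|}\hline
$e^{\beta_i}$ & 2 & 4 & 8 & 10 & 14 & 16\\ \hline
$g_0$ & 444 & 300 & 156 & 156 & 300 & 444\\
$g_1$ & 6984 & 5400 & 2952 & 2664 & 5400 & 9000\\
$g_3$ & 1880352 & 1862496 & 1355040 & 1086624 & 1885536 & 3920544\\ \hline
\end{tabular}
\end{center}
The weight $g_0$ alone gives three groups, one of which joins the weakest and the strongest predictor. Adding $g_1$ gives five groups, leaving only the values 4 and 14 tied. Adding $g_3$ separates all six.

\section{Concluding remarks}\label{sec:end}

Tuning a single smooth dissimilarity cannot make degree-based clusters agree with the coefficients: about half of the groups are lost in the worst case. A second weight reduces the worst-case loss to one group. A third removes it, except for balanced two-valued vectors, which no weights can separate.

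Three questions are left open. Without (W3), we have not proved the bound of Theorem~\ref{thm:one} for odd $q<q_0$. We do not know the best resolution of a single weight that is merely continuous. Finally, for $d\ge2$ responses we have determined the number of continuous weights needed, but not the number of smooth ones.

\appendix
\section{Regularity conditions}\label{app:A}

Write $\partial_1$ and $\partial_2$ for the derivatives in the first and second arguments.
\begin{itemize}
\item[(W1)] $f$ is continuous, symmetric and nonnegative, and $f(x,y)=0$ if and only if $x=y$.
\item[(W2)] $f$ is continuously differentiable.
\item[(W3)] There is a nonempty open interval $J'\subset J$ such that $(x-y)\,\partial_1f(x,y)>0$ for all distinct $x,y\in J'$.
\item[(E)] The estimated active set equals the true one with probability tending to one, and on this event $\max_k|\hat\beta_k-\beta_k|=O_P(n^{-1/2})$.
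\end{itemize}
For an undirected network, Assumptions (A1) and (A3) of \citet{PVM24} imply (W1) and (W2). Condition (E) follows from the conclusion of their Theorem 1.

Under (W1) and (W2), every diagonal point is a minimum of $f$, so
\begin{equation}\label{eq:diag}
\partial_1f(x,x)=\partial_2f(x,x)=0 .
\end{equation}

We check the two sufficient conditions for (W3) stated in Section~\ref{sec:one}. If $f$ is twice continuously differentiable and $\partial_1^2f(x_0,x_0)\ne0$, this derivative is positive. Then $f(\cdot,y)$ is strictly convex near $x_0$ with its minimum at $y$, for all $y$ near $x_0$, which gives (W3). If $f$ is real analytic, then near a suitable diagonal point $f=(x-y)^kv(x,y)$ with $v$ analytic and nonzero. By (W1), $k\ge2$ is even and $v>0$. Hence $\partial_1f=(x-y)^{k-1}\{kv+(x-y)\partial_1v\}$ has the sign of $x-y$ near that point.

\section{Proofs}\label{app:B}

Besides Brouwer's fixed point theorem, we use three standard results.
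\begin{itemize}
\item \emph{Poincar\'e--Miranda} \citep{K97}. A continuous map from a box in $\R^m$ to $\R^m$ has a zero if, for each $k$, its $k$th component is positive on one of the two $k$th faces and negative on the other.
\item \emph{Borsuk--Ulam} \citep{M03}. A continuous odd map from the sphere $S^d$ to $\R^d$ has a zero.
\item \emph{The Vapnik--Chervonenkis bound} \citep[Section 8.3]{V18}. If $\nu_q$ is the empirical measure of $q$ independent draws from $\nu$, then $E\sup_A|\nu_q(A)-\nu(A)|\le C\sqrt{v/q}$ over a class of sets of VC dimension $v$. Unions of at most $K$ intervals have $v=2K$.
\end{itemize}

\subsection*{Proof of Theorem \ref{thm:one}}

We first locate the points $a$ and $b$.

\begin{lem}\label{lem:ab}
Under (W1) and (W2) there are $a<b$ in $J$ such that $\alpha=\partial_1f(a,b)$ and $\gamma=\partial_2f(a,b)=\partial_1f(b,a)$ are both nonzero.
\end{lem}

\begin{proof}
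Suppose that $\partial_1f\cdot\partial_2f=0$ on $T=\{(x,y)\in J^2:x<y\}$. Fix $y_0\in J$. The function $f(\cdot,y_0)$ is positive to the left of $y_0$ and zero at $y_0$. So there is $(x_0,y_0)\in T$ with $\theta=\partial_1f(x_0,y_0)\ne0$.

The set $Z=\{y\in(x_0,y_0]:\partial_1f(x_0,y)=\theta\}$ is nonempty and closed in $(x_0,y_0]$. If $y\in Z$, then $\partial_1f\ne0$ on a small open square in $T$ around $(x_0,y)$. On that square $\partial_2f=0$, so $f$ depends only on its first argument there. Thus $Z$ is also open, and $Z=(x_0,y_0]$. By continuity $\partial_1f(x_0,x_0)=\theta$, contradicting \eqref{eq:diag}.
\end{proof}

Under (W3) we instead take any $a<b$ in $J'$, so that $\alpha<0<\gamma$.

\medskip\noindent{\bf Proof of [1] for $q=2m$.} Consider the coefficients $x_k=a+s_k$ and $y_k=b+t_k$ for $k=1,\dots,m$, where $s_k=(k-1)\eps$ and $t_1=0$. By \eqref{eq:diag}, up to errors $o(|\eps|+\|t\|)$,
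\[
U(x_k)=mf(a,b)+m\alpha s_k+\gamma\sum_lt_l,\qquad U(y_k)=mf(a,b)+m\gamma t_k+\alpha\sum_ls_l .
\]
So $U(y_k)-U(x_k)$ is a continuously differentiable function of $(\eps,t_2,\dots,t_m)$. It vanishes at the origin and has linear part
\[
\gamma\Big(mt_k-\sum_lt_l\Big)-\alpha\Big(ms_k-\sum_ls_l\Big).
\]
Impose the $m-1$ equations $U(y_k)=U(x_k)$ for $k=2,\dots,m$. Their Jacobian in $(t_2,\dots,t_m)$ is $\gamma(mI-\bm1\bm1')$, of order $m-1$. It is invertible, because the eigenvalues of $mI-\bm1\bm1'$ lie in $\{1,m\}$.

The linearized equations are solved by $t_k=(\alpha/\gamma)s_k$. The implicit function theorem therefore gives exact solutions
\[
t_k=(\alpha/\gamma)(k-1)\eps+o(\eps).
\]
For small $\eps>0$ all $2m$ coefficients are distinct and lie in $J$. There are $m-1$ disjoint tied pairs, and hence at most $m+1$ distinct degrees.

\medskip\noindent{\bf Proof of [1] for $q=2m+1$.} For $c\in[a,b]$ put
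\[
\alpha_c=m\alpha+\partial_1f(a,c),\qquad\gamma_c=m\gamma+\partial_1f(b,c).
\]
Neither function vanishes on $[a,b]$ once $m$ is large. Under (W3) we have $\alpha_c<0<\gamma_c$ for every $m\ge1$. Fix an $m$ for which neither vanishes, and fix $T_0>(m-1)\max_c|\alpha_c/\gamma_c|$.

Take as coefficients the point $c$ together with $x_k=a+(k-1)\eps$ and $y_k=b+\eps t_k$, for $k=1,\dots,m$. Here $t_1=0$, and $(c,t_2,\dots,t_m)$ ranges over the box $[a,b]\times[-T_0,T_0]^{m-1}$. As $\eps\to0$, uniformly over the box, $U'=\alpha_c+o(1)$ within distance $m\eps$ of $a$, and $U'=\gamma_c+o(1)$ within distance $T_0\eps$ of $b$. Consequently, uniformly over the box,
\begin{align*}
\Psi_1&:=U(a)-U(b)=f(a,c)-f(b,c)+o(1),\\
\Psi_k&:=\eps^{-1}\big[\{U(y_k)-U(b)\}-\{U(x_k)-U(a)\}\big]=\gamma_ct_k-(k-1)\alpha_c+o(1),\qquad k\ge2 .
\end{align*}
For small $\eps$, $\Psi_1$ is negative on the face $c=a$ and positive on the face $c=b$. For $k\ge2$, $\Psi_k$ has opposite signs on the faces $t_k=\pm T_0$, because $\gamma_c$ has constant sign. The Poincar\'e--Miranda theorem gives a common zero. At this zero, $U(x_k)=U(y_k)$ for all $k=1,\dots,m$.

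It remains to check that the coefficients are distinct. We have $t_k=(k-1)\alpha_c/\gamma_c+o(1)$, and $|\alpha_c/\gamma_c|$ is bounded below, so the $y_k$ are distinct. Also $f(a,c)-f(b,c)=o(1)$, which keeps $c$ bounded away from $a$ and $b$. There are thus $m$ disjoint tied pairs among $2m+1$ distinct coefficients, and at most $m+1$ distinct degrees.

\medskip\noindent{\bf Proof of [2].} The weight $f_*$ is real analytic and satisfies (W1), so the upper bound follows from [1]. For the lower bound, let $\bb$ have distinct entries, and put $\mu=q^{-1}\sum_k\beta_k$ and $\lambda=q^{-1}\sum_ke^{\beta_k}$. Then
\[
U(x)=qP(x)+\text{constant},\qquad P(x)=(x-\mu)(e^x-\lambda).
\]
The derivative $P'(x)=e^x(1+x-\mu)-\lambda$ is negative for $x\le\mu-1$ and strictly increasing afterwards. So $P$ takes each value at most twice, and there are at least $\lceil q/2\rceil$ distinct degrees. This settles odd $q$.

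Now let $q=2m\ge4$, and suppose there are only $m$ distinct degrees. The coefficients then split into $m$ pairs $c_k\pm t_k$, with $t_k>0$ and $P(c_k+t_k)=P(c_k-t_k)$. Define
\[
M_k=c_k-\mu,\qquad N_k=e^{c_k}\cosh t_k-\lambda,\qquad s_k=e^{c_k}\frac{\sinh t_k}{t_k}.
\]
The definitions of $\mu$ and $\lambda$ give $\sum_kM_k=\sum_kN_k=0$. Since $P(c_k+t_k)-P(c_k-t_k)=2t_k(s_kM_k+N_k)$, we have $N_k=-s_kM_k$. Hence $\sum_ks_kM_k=0$, and
\begin{equation}\label{eq:cheb}
\sum_{k<l}(s_k-s_l)(M_k-M_l)=m\sum_ks_kM_k-\sum_ks_k\sum_kM_k=0 .
\end{equation}

We show that every term on the left of \eqref{eq:cheb} is positive. Put $z_k=M_k+t_k\coth t_k$. The relation $N_k=-s_kM_k$ reads $\lambda=s_kz_k$, so $z_k>0$. Taking logarithms gives
\begin{equation}\label{eq:M}
M_k+\log(M_k+t_k\coth t_k)+\log\frac{\sinh t_k}{t_k}=\log\lambda-\mu .
\end{equation}
The left side is strictly increasing in both $M_k$ and $t_k$. So $t_k=t_l$ forces $M_k=M_l$, and hence $k=l$. Likewise, $t_k<t_l$ forces $M_k>M_l$.

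Equation \eqref{eq:M} can also be written as
\[
z_k+\log z_k=\log\lambda-\mu+\psi(t_k),\qquad\psi(t)=t\coth t-\log\frac{\sinh t}{t}.
\]
Here $\psi'(t)=1/t-t/\sinh^2t>0$. So $t_k<t_l$ implies $z_k<z_l$, and therefore $s_k>s_l$. Every term in \eqref{eq:cheb} is thus positive, which is impossible for $m\ge2$. Hence there are at least $m+1$ distinct degrees. $\blacksquare$

\subsection*{Proof of Theorem \ref{thm:typical}}

Take $a,b,\alpha,\gamma$ from Lemma~\ref{lem:ab}. For small $\eps>0$ let
\[
I_a=\{a+\eps s/\alpha:|s|\le1\},\qquad I_b=\{b+\eps s/\gamma:|s|\le1\},
\]
and let $\nu$ be the equal mixture of the uniform laws on these intervals. Put $u(x)=\int f(x,y)\,\nu(dy)$. For $|s|\le1$ define
\[
V_a(s)=\frac{2u(a+\eps s/\alpha)-f(a,b)}{\eps},\qquad V_b(s)=\frac{2u(b+\eps s/\gamma)-f(a,b)}{\eps}.
\]
As $\eps\to0$, \eqref{eq:diag} gives $u'\to\alpha/2$ uniformly on $I_a$ and $u'\to\gamma/2$ uniformly on $I_b$. So $V_a'$ and $V_b'$ tend to 1 uniformly.

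The average of $f(a,\cdot)$ over $I_a$ is $o(\eps)$, by \eqref{eq:diag}. Its average over $I_b$ is $f(a,b)+o(\eps)$, because the linear term averages to zero. Hence $V_a(0)\to0$, and similarly $V_b(0)\to0$. Let $\eta=\delta/11$, and fix $\eps$ so small that both functions satisfy
\begin{equation}\label{eq:V}
|V(0)|<\eta,\qquad\sup_{|s|\le1}|V'(s)-1|<\eta .
\end{equation}

Define $\tilde V_a$ and $\tilde V_b$ in the same way, with $U/q$ in place of $u$. Since $f$ and $\partial_1f$ are continuous, the law of large numbers holds for them uniformly on compact sets. So $\tilde V_a$ and $\tilde V_b$ satisfy \eqref{eq:V} with probability tending to one. We work on this event.

A function $V$ satisfying \eqref{eq:V} is increasing, with $|1/V'-1|\le2\eta$. Its image has length at most 3, and its endpoints are within $2\eta$ of $\pm1$. Writing $|\cdot|$ for Lebesgue measure, a change of variables gives, for every Borel set $E'$,
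\[
\Big|\,|V^{-1}(E')|-|E'\cap[-1,1]|\,\Big|\le6\eta+4\eta=10\eta .
\]

Let $E$ be a union of at most $K$ intervals, and set $A_a=I_a\cap U^{-1}(E)$ and $A_b=I_b\cap U^{-1}(E)$. With $E'=\{(2t/q-f(a,b))/\eps:t\in E\}$ we have $\nu(A_a)=|\tilde V_a^{-1}(E')|/4$ and $\nu(A_b)=|\tilde V_b^{-1}(E')|/4$. Therefore $|\nu(A_a)-\nu(A_b)|\le5\eta$.

Since $U$ is monotone on $I_a$ and on $I_b$, each of $A_a$ and $A_b$ is a union of at most $K$ intervals. The Vapnik--Chervonenkis bound and $K=o(q)$ now give
\[
|\nu_q(A_a)-\nu_q(A_b)|\le5\eta+o_P(1),
\]
uniformly in $E$. Apply this first to the union of those $E_k$ for which the difference in the theorem is positive, and then to the union of the others. The sum in the theorem is at most $\{10\eta+o_P(1)\}q$, and $10\eta<\delta$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:mono}}

For three distinct coefficients $a,b,c$, the degrees at $a$ and $b$ differ by $f(a,c)-f(b,c)$. So $f(\cdot,c)$ is injective on $J\setminus\{c\}$, and hence strictly monotone on each side of $c$. If the two directions differed, $c$ would be a strict local extremum. The intermediate value theorem would then give $a<c<b$ with $f(a,c)=f(b,c)$, a contradiction. Thus $f(\cdot,c)$ is strictly monotone on $J$.

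For fixed $a<b$, the continuous function $c\mapsto f(b,c)-f(a,c)$ therefore never vanishes. So the direction of monotonicity is the same for all $c$. The last assertion follows from $D_i-D_j=\sum_{k\ne i,j}\{f(\beta_i,\beta_k)-f(\beta_j,\beta_k)\}$. $\blacksquare$

\subsection*{Proof of Theorem \ref{thm:two}}

Fix $a<b$ in $J$, and let $\Delta$ be as in \eqref{eq:Delta}. Call a linear functional $\ell$ on $\R^r$ a \emph{certificate} for $(a,b)$ if $\ell\circ\Delta$ is nonnegative on $J$ and not identically zero there. The next lemma is a variant of the theorem on averaging sets of \citet{SZ84}. We prove it in the form needed.

\begin{lem}\label{lem:avg}
Let the weights in $F$ satisfy (W1) and (W2), and suppose that $(a,b)$ has no certificate. Then for all large $N$ there are distinct $z_1,\dots,z_N\in J\setminus\{a,b\}$ with $\sum_j\Delta(z_j)=0$.
\end{lem}

\begin{proof}
Let $J_0=J\setminus\{a,b\}$. Let $W$ be the span of $\Delta(J)$, and let $k\ge1$ be its dimension. The convex cone generated by $\Delta(J_0)$ is all of $W$. Otherwise it would lie in a closed half-space of $W$, and by continuity this would give a certificate.

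The vectors $\Delta'(u)$, $u\in J_0$, also span $W$. Indeed, if $\ell$ annihilates them, then $\ell\circ\Delta$ is constant on $J$, and the constant is zero because $\Delta(a)+\Delta(b)=0$.

Choose $u_1,\dots,u_k\in J_0$ such that the $\Delta'(u_i)$ form a basis of $W$. The vector $-\sum_{i\le k}\Delta(u_i)$ lies in the cone. So we can extend the list to distinct points $u_1,\dots,u_L\in J_0$, and find $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_i\Delta(u_i)=0$.

For small $t\in\R^k$, put $t_i=0$ for $i>k$ and define $\Phi(t)=\sum_ip_i\Delta(u_i+t_i)\in W$. Then $\Phi(0)=0$, and the derivative $\Lambda$ of $\Phi$ at $0$ is an isomorphism onto $W$. Choose $\eta>0$ so small that the intervals $[u_i-2\eta,u_i+2\eta]$ are disjoint subsets of $J_0$, and
\[
\|t-\Lambda^{-1}\Phi(t)\|_\infty\le\eta/2\quad\text{whenever }\|t\|_\infty\le\eta .
\]

Take integers $N_i$ with sum $N$ and $N_i/N\to p_i$, and set
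\[
\Phi_N(t)=\frac1N\sum_{i=1}^L\sum_{j=1}^{N_i}\Delta(u_i+t_i+j/N^2).
\]
Then $\Phi_N\to\Phi$ uniformly on the cube $\|t\|_\infty\le\eta$. For large $N$, the map $t\mapsto t-\Lambda^{-1}\Phi_N(t)$ therefore sends the cube into itself. Brouwer's theorem gives a fixed point, at which $\Phi_N(t)=0$. The $N$ points $u_i+t_i+j/N^2$ are distinct and lie in $J_0$.
\end{proof}

\noindent{\bf Proof of [1].} If some pair $(a,b)$ has no certificate, then $\bb=(a,b,z_1,\dots,z_{q-2})$ has $D_1=D_2$, by \eqref{eq:Delta} and Lemma~\ref{lem:avg}. So it suffices to find such a pair.

Suppose that $\ell$ is a certificate for $(a,b)$. Since $\Delta(a)=-\Delta(b)$, the nonnegative function $\ell\circ\Delta$ vanishes at both $a$ and $b$. These are interior minima, so its derivative vanishes there too. By \eqref{eq:diag} and symmetry, $\Delta'(a)=-\partial_1F(a,b)$ and $\Delta'(b)=\partial_2F(a,b)$. Thus
\begin{equation}\label{eq:cert}
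\ell\big(F(a,b)\big)=\ell\big(\partial_1F(a,b)\big)=\ell\big(\partial_2F(a,b)\big)=0 .
\end{equation}
For three weights, \eqref{eq:cert} is impossible at a point where the three vectors are independent. Such a point is off the diagonal, and by symmetry we may assume $a<b$. This proves the assertion about triples.

For two weights, suppose that every pair $a<b$ in $J$ has a certificate. By \eqref{eq:cert}, $\partial_1F$ and $\partial_2F$ are then multiples of $F$ on the connected set $\{(a,b)\in J^2:a<b\}$. So $f_2/f_1$ has zero gradient there, and by symmetry $f_2=\theta f_1$ on $J\times J$ for some constant $\theta$. But then $\ell(F(a,b))=0$ forces $\ell\circ F\equiv0$ on $J\times J$. Hence $\ell\circ\Delta\equiv0$ on $J$, contradicting the definition of a certificate.

\medskip\noindent{\bf Proof of [2].} Let $a\ne b$ be tied values. Write $A=e^a$, $B=e^b$, $S=A+B$, $\xi=e^x$ and $\xi_k=e^{\beta_k}$. Direct calculation gives
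\begin{align*}
g_0(a,x)-g_0(b,x)&=(B-A)(2\xi-S),\\
(g_1-Sg_0)(a,x)-(g_1-Sg_0)(b,x)&=(B-A)(\xi-A)(\xi-B).
\end{align*}
By \eqref{eq:Delta}, both right sides sum to zero over $\xi=\xi_1,\dots,\xi_q$. Let $\bar\xi$ be the mean of the $\xi_k$, and let $v=q^{-1}\sum_k(\xi_k-\bar\xi)^2$. The first equation says $\{A,B\}=\{\bar\xi-t,\bar\xi+t\}$ for some $t>0$. The second then says $t^2=v$. So the tied pair is determined by $\bb$. $\blacksquare$

\subsection*{Proof of Theorem \ref{thm:three}}

\noindent{\bf Proof of [1].} Let $\beta_i=a\ne b=\beta_j$, keep the notation $A,B,S,\xi,\xi_k$, and write $\zeta=e^y$. Since $T^3-3S^2T+2S^3=(T-S)^2(T+2S)$ for all $T$, the function $g=g_3-3S^2g_1+2S^3g_0$ equals
\[
g(x,y)=(\xi-\zeta)^2(\xi+\zeta-S)^2(\xi+\zeta+2S).
\]
Hence
\[
g(a,x)=(\xi-A)^2(\xi-B)^2(\xi+A+2S),\qquad g(b,x)=(\xi-A)^2(\xi-B)^2(\xi+B+2S).
\]
Let $\ell$ be the functional with coefficients $(2S^3,-3S^2,1)$. Subtracting and using \eqref{eq:Delta}, we obtain
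\begin{equation}\label{eq:key}
\ell(D_i-D_j)=(A-B)\sum_{k=1}^q(\xi_k-A)^2(\xi_k-B)^2 .
\end{equation}
The right side is nonzero if $\bb$ takes a third value. Vectors with exactly two values were dealt with in Section~\ref{sec:def}.

Now let $\bb\in[-M,M]^q$. On $[-M,M]$ we have $|e^x-e^y|\ge e^{-M}|x-y|$. So the right side of \eqref{eq:key} is at least $e^{-5M}q\,\kappa(\bb)\,|a-b|$ in absolute value. Since $S\le2e^M$, the left side is at most $29e^{3M}\|D_i-D_j\|_\infty$ in absolute value. This proves the lower bound in \eqref{eq:bilip}. The upper bound is the mean value theorem.

\medskip\noindent{\bf Proof of [2].} By \eqref{eq:Delta} and Taylor's theorem,
\[
D_1-D_2=3\{\Delta(a)+\Delta(b)\}+O(\eps^2)=O(\eps^2).
\]
Taking $u=a$ and $v=b$ shows that $\kappa(\bb)\to0$. On the other hand, every monic quadratic $P$ satisfies
\[
P(b+\eps)-P(b-\eps)-P(a+\eps)+P(a-\eps)=4\eps(b-a).
\]
The Cauchy--Schwarz inequality gives $\sum_kP(\beta_k)^2\ge4\eps^2(b-a)^2$. Thus $\kappa(\bb)\ge\frac23\eps^2(b-a)^2$, and the claim follows. $\blacksquare$

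\subsection*{Proof of Theorem \ref{thm:lip}}

\noindent{\bf Proof of [1].} By repeating weights we may assume that $F$ has exactly $d$ components. Choose a closed ball with center $o$ and radius $\rho>0$ inside the given ball. For $u\in S^{d-1}$ and $|t|\le1$, put
\[
a=o+\rho u,\qquad b=o-\rho u,\qquad c=o+t\rho u,\qquad\Psi(u,t)=F(a,c)-F(b,c).
\]
Then $\Psi(-u,-t)=-\Psi(u,t)$. Also $\Psi(u,\pm1)=\mp F(a,b)$, and every component of $F(a,b)$ is positive.

Extend $\Psi$ to $1\le|t|\le2$ by
\[
\Psi(u,t)=-\operatorname{sign}(t)\big\{(2-|t|)F(a,b)+(|t|-1)\bm1\big\}.
\]
The extension is continuous and odd. It has no zero with $|t|\ge1$, and it does not depend on $u$ at $t=\pm2$. Collapsing each of the two ends of $S^{d-1}\times[-2,2]$ to a point therefore yields a continuous odd map from $S^d$ to $\R^d$.

By the Borsuk--Ulam theorem this map has a zero, necessarily with $|t|<1$. At the zero, $a,b,c$ are distinct and $F(a,c)=F(b,c)$. So $\bb=(a,b,c,\dots,c)$ has $D_1=D_2$.

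\medskip\noindent{\bf Proof of [2].} Let $\beta_i=a\ne b=\beta_j$. Write $A=e^a$, $B=e^b$, $\xi=e^x$ and $\zeta=e^y$, all in $\R^d$. The function
\[
h(x,y)=w(\xi-\zeta)\,\langle\xi+\zeta-A-B,\,B-A\rangle
\]
is a linear combination of $h_0,\dots,h_d$. We have
\[
h(a,x)-h(b,x)=w(\xi-A)\langle\xi-B,B-A\rangle-w(\xi-B)\langle\xi-A,B-A\rangle ,
\]
which is zero for $x\in\{a,b\}$.

For other $x$, put $u=\xi-A$ and $v=\xi-B$, so that $u-v=B-A$. Since $u/w(u)=u+u/\|u\|$, the difference equals
\[
-w(u)w(v)\Big\langle u+\frac u{\|u\|}-v-\frac v{\|v\|},\ u-v\Big\rangle\ \le\ -w(u)w(v)\|B-A\|^2\ <\ 0 .
\]
The inequality uses
\[
\Big\langle\frac u{\|u\|}-\frac v{\|v\|},\ u-v\Big\rangle=(\|u\|+\|v\|)\Big(1-\frac{\langle u,v\rangle}{\|u\|\|v\|}\Big)\ge0 .
\]
Summing over $x=\beta_1,\dots,\beta_q$ shows that $D_i\ne D_j$ whenever $\bb$ takes a third value. The two-valued case is as in Section~\ref{sec:def}. $\blacksquare$

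\subsection*{Proof of Theorem \ref{thm:detect}}

\noindent{\bf Proof of [1].} The mean value theorem gives $\|\hat D_i-D_i\|_\infty\le2L_Mq\eta=\tau/2$ for all $i$. If $\beta_i=\beta_j$, then $\|\hat D_i-\hat D_j\|_\infty\le\tau$. If $\beta_i\ne\beta_j$, then \eqref{eq:bilip} gives $\|D_i-D_j\|_\infty>2\tau$, and so $\|\hat D_i-\hat D_j\|_\infty>\tau$. Each pass through Step 2 therefore removes exactly one block of the coefficient partition.

\medskip\noindent{\bf Proof of [2].} By (E) and (W2), the active set is correct with probability tending to one, and on that event $\max_i\|\hat D_i-D_i\|_\infty=O_P(n^{-1/2})$. So, with probability tending to one, $\|\hat D_i-\hat D_j\|_\infty\le\tau_n$ holds exactly for the pairs with $D_i=D_j$. This proves the first assertion. The other two follow from Theorem~\ref{thm:three}, and from Theorems~\ref{thm:one} and~\ref{thm:two} applied with $J=(0,\infty)$. $\blacksquare$

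\end{document}
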